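# On Horn Definability in the Modal Logics K, T, K4 and S4

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modal formula is *Horn definable* in a logic if it is equivalent there, without auxiliary letters, to a Horn formula. Horn formulas may be nested and may have both boxes and diamonds in their antecedents. We prove that recognizing the Horn definable formulas is Tower-complete for **K**, and undecidable (Σ⁰₁-complete) for **T**, **K4** and **S4**. The language has a single modality and no universal modality. For **T**, undecidability already holds at modal depth three. Consequently, the length of a shortest Horn equivalent has no elementary bound in **K**, and even its modal depth has no computable bound in the other three logics.

## 1. Introduction

The modal logics **K**, **T**, **K4** and **S4** are the logics of all frames, of reflexive frames, of transitive frames and of preorders. They underlie many formalisms for reasoning about knowledge, time and ontologies. Their satisfiability problems are all PSpace-complete [Lad77].

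Their Horn fragments contain the statements that can be read as rules. Satisfiability for these fragments is studied in [FP87, CL94, Ngu05], and least models in [Ngu00]. Bresolin, Muñoz-Velasco and Sciavicco [BMS18] compare the expressive power of Horn and other sub-propositional fragments in the four logics. They separate fragments by exhibiting formulas that violate a closure property, and they observe that Horn clauses are closed under products in **T** and **S4**. They also point out the interest of knowing that a given query lies in a well-behaved fragment. This raises the question whether some effective test recognizes *exactly* the formulas that have a Horn equivalent.

In propositional logic, closure of the models under intersection is such a test [Hor51], and it can be checked in coNP. Lutz, Piro and Wolter [LPW11] use products and simulations to decide rewritability into the description logic EL. The closest work is that of Jung, Papacchini, Wolter and Zakharyaschev [JPWZ19]. They introduce Horn simulations and show that it is decidable whether a formula of multi-modal **K** is equivalent to a Horn formula with box-free antecedents, the class studied by Sturm [Stu00]. Their argument bounds the depth of the Horn equivalent, which yields a non-elementary algorithm. We know of no matching lower bound, and of no corresponding result for **T**, **K4** or **S4**.

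In this paper we settle the question for all four logics. We use the Horn formulas of [Ngu05], of which the Horn clauses of [BMS18] are a normal form obtained with fresh letters. We ask for logical equivalence, which is called *model-preserving* equivalence in [BMS18].

| Logic | Horn definability | Smallest Horn equivalent |
|---|---|---|
| **K** | Tower-complete | no elementary bound on length |
| **T** | Σ⁰₁-complete, already at depth 3 | no computable bound on depth |
| **K4**, **S4** | Σ⁰₁-complete, already at depth 4 | no computable bound on depth |

The first row also holds for box-free antecedents, so the problem decided in [JPWZ19] for formulas has no elementary algorithm. The other rows use boxes in antecedents.

The case of **T** is the least expected. A formula of depth three constrains no world more than three steps away. Nevertheless, its Horn consequences can be arbitrarily deep, and reflexivity lets them carry information from one depth to another. We show that they can push symbols onto a word, compare two words, and pop symbols again.

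The paper is organized as follows. Section 2 gives the definitions, and Section 3 gives tools for proving and refuting Horn definability. Section 4 treats **K**, **K4** and **S4**, and Section 5 treats **T**.

## 2. Syntax and Semantics

Formulas are built from letters with the Boolean connectives, $\Diamond$ and $\Box$, and have the usual Kripke semantics. We identify a world $w$ with the pointed model it generates. The set $V(w)$ of letters true at $w$ is its *label*. A successor of $w$ is *proper* if it differs from $w$. A model is *serial* if every world has a successor. We write $\Box^{\le d}\psi$ for $\psi\wedge\Box\psi\wedge\dots\wedge\Box^d\psi$.

*Positive* formulas $\pi$ and *Horn* formulas $\eta$ are given by

$$\pi ::= \top\mid\bot\mid p\mid\pi\wedge\pi\mid\pi\vee\pi\mid\Diamond\pi\mid\Box\pi,$$

$$\eta ::= \top\mid\bot\mid p\mid\eta\wedge\eta\mid\pi\to\eta\mid\Diamond\eta\mid\Box\eta.$$

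We read $\neg\pi$ as the Horn formula $\pi\to\bot$. A Horn formula is *simple* if no box occurs in its antecedents.

A formula is *Horn definable in* **L** if it agrees with some Horn formula at every world of every **L**-model. Each of our four logics is decidable, so its Horn definable formulas are recursively enumerable.

We write $w\sqsubseteq v$, and say that $v$ is *above* $w$, if every positive formula true at $w$ is true at $v$ (compare [Ngu00]). If letters are added to the labels of a model, each world is above its former self.

For a set $X$ of worlds, $\mathrm{Cl}(X)$ is the class of worlds satisfying every Horn formula that is true throughout $X$. A formula true throughout $X$ and false at a member of $\mathrm{Cl}(X)$ has no Horn equivalent on any class containing these models.

The *product* of two models consists of all pairs of worlds. Edges are taken componentwise and labels are intersected. We write $w\times v$ for the world $(w,v)$.

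Tower is the class of problems decidable in time bounded by a tower of exponentials of elementary height. Completeness is with respect to elementary reductions [Sch16].

## 3. Expressive Power

In this section we prove two lemmas that construct members of $\mathrm{Cl}(X)$, and one that establishes Horn definability. The first is the closure under products of [BMS18], stated for nested formulas.

**Lemma 3.1.** *If $w,v$ are worlds of serial models, then $w\times v\sqsubseteq w$, $w\times v\sqsubseteq v$, and $w\times v\in\mathrm{Cl}(\{w,v\})$.*

*Proof.* The first two claims follow by induction on positive formulas. In the case of $\Box$, seriality lets us pair a successor of one factor with some successor of the other. The last claim follows by induction on Horn formulas, where the first two claims handle $\pi\to\eta$. ∎

The next lemma is one round of the Horn simulation game of [JPWZ19], adapted to reflexive worlds.

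**Lemma 3.2.** *Let $n$ and $x_j$, for $j$ in a nonempty set $J$, be reflexive worlds. Suppose that:*

- *(a) $V(n)=\bigcap_j V(x_j)$;*
- *(b) for each $j$, every positive formula true at a proper successor of $n$ is true at some successor of $x_j$, and every proper successor of $x_j$ is above some successor of $n$;*
- *(c) every proper successor of $n$ lies in $\mathrm{Cl}(Y)$, where $Y$ is the set of all successors of the $x_j$;*
- *(d) for every choice of successors $w_j$ of $x_j$, except possibly the choice $w_j=x_j$ for all $j$, some successor of $n$ lies in $\mathrm{Cl}(\{w_j:j\in J\})$.*

*Then $n\in\mathrm{Cl}(\{x_j:j\in J\})$.*

*Proof.* First, $n\sqsubseteq x_j$ by induction on positive formulas. Letters are handled by (a). In the modal cases, (b) handles proper successors, and the induction hypothesis handles the loops.

Now let a Horn formula hold at every $x_j$. We show by induction that it holds at $n$. Constants and conjunctions are immediate, and letters follow from (a).

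- For $\pi\to\eta$, if $n\Vdash\pi$, then every $x_j$ satisfies $\pi$, and hence $\eta$. So $n\Vdash\eta$.
- For $\Box\eta$, the proper successors of $n$ satisfy $\eta$ by (c). Every $x_j$ satisfies $\eta$, so $n$ does too.
- For $\Diamond\eta$, choose witnesses $w_j$. If $w_j=x_j$ for all $j$, then $n\Vdash\eta$ by induction. Otherwise apply (d). ∎

All our reductions produce formulas of the form

$$\varphi\;=\;\theta\wedge\Big(\Box\big(\ell\to\bigvee_{m\in\mathcal M}m\big)\to\bigvee_{j\in J}s_j\Big).\tag{$*$}$$

Here the $s_j$ are letters, $\ell$ is a letter or $\top$, and $\mathcal M$ is a finite set of positive formulas called *markers*. The formula $\theta$ is Horn and has $\Diamond s_j\to s_j$ as a conjunct for every $j$. A non-Horn axiom of similar shape occurs in a separating example of [JPWZ19].

Fix one of the four logics **L**. A world of an **L**-model is *spurious* if it satisfies every Horn **L**-consequence of $\varphi$, but not $\varphi$.

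**Lemma 3.3.** *Let $\varphi$ have the form $(*)$.*

1. *If no world is spurious, then $\varphi$ is Horn definable in **L**.*
2. *If $n$ is spurious, then no $s_j$ holds at $n$ or at a successor of $n$.*
3. *Let $n$ be spurious, let $\alpha$ be positive and true at $n$, and let $\eta_m$ be a Horn formula for each marker $m$. Put $H=\ell\wedge\bigwedge_m(m\to\eta_m)$. If $\theta\wedge s_j\wedge\alpha\to\Diamond H$ is **L**-valid for every $j$, then $n\Vdash\Diamond(m\wedge\eta_m)$ for some $m$.*

*The lemma also holds with "simple Horn" in place of "Horn" throughout, provided that $\alpha$ and the markers are box-free.*

*Proof.* Item 1 follows by compactness, since the four frame classes are first-order definable.

A spurious world satisfies $\theta$, so it falsifies the second conjunct of $(*)$. Hence it satisfies no $s_j$, and each of its $\ell$-successors satisfies a marker. The conjuncts $\Diamond s_j\to s_j$ now give item 2.

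For item 3, a world satisfying $\varphi$ either satisfies some $s_j$ or has an $\ell$-successor with no marker. Such a successor satisfies $H$. Thus $\alpha\to\Diamond H$ is a Horn consequence of $\varphi$, and $n$ has a successor satisfying $H$. That successor satisfies $\ell$, and therefore some marker. ∎

## 4. Complexity in K, K4 and S4

In this section we give one reduction (Lemma 4.2) and apply it to counter machines (Theorem 4.3) and to Turing machines with tower-bounded space (Theorem 4.4).

Configurations are written alternately in two alphabets. One kind of model computes the next configuration from the first alphabet into the second, and another does the converse. A product with a third model erases the old configuration. None of the three models has to iterate the computation, but a spurious world must contain all of it.

**Definition 4.1.** Let **L** be **K** or **K4**. Call a frame *admissible* if it is serial, in the first case, or a preorder, in the second. An **L**-*presentation* consists of:

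- disjoint finite sets of letters $\Gamma,\Sigma_0,\Sigma_1$, with distinguished letters $a_i,h_i\in\Sigma_i$;
- a positive formula $\mu$ over $\Gamma$;
- Horn formulas $\tau_0,\tau_1,\gamma_0,\gamma_1$ and, for $k\ge0$, positive formulas $\pi_k$ and Horn formulas $\hat\pi_k$, all over these letters, with $\hat\pi_0=\pi_0$;
- models $C_k$, for $k\ge0$, given by valuations $V_k$ on one admissible frame.

For every $k$, with $i=k\bmod2$, we require the following.

**(P1)** These formulas are **L**-valid:
$$\mu\to\bigvee\Gamma,\qquad \pi_k\to a_i,\qquad \mu\wedge\hat\pi_k\to\pi_k,\qquad \gamma_i\to\hat\pi_k,\qquad \tau_i\wedge\pi_k\to\hat\pi_{k+1}.$$

**(P2)** For all $w$, we have $a_i\in V_k(w)\subseteq\Gamma\cup\Sigma_i$ and $V_k(w)\cap\Gamma=V_0(w)\cap\Gamma$. The formula $\mu$ holds everywhere in $C_k$, and $\pi_0$ holds somewhere in $C_0$.

**(P3)** The formula $\tau_i$ holds everywhere under the valuation $V_k\cup V_{k+1}$. The formula $\gamma_i$ holds in the reflexive one-world model labelled $\Gamma\cup\Sigma_i$.

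Given a presentation, take fresh letters $s_0,s_1,e,r,\nu_0,\nu_1$, and put $\rho=r\vee\nu_0\vee\nu_1$. Let $\theta$ be the conjunction of the following formulas, for $i=0,1$:

$$\Diamond\pi_0,\qquad \Diamond h_i\to e,\qquad \Diamond e\to e,\qquad \Diamond s_i\to s_i,$$

$$s_i\to\Box(a_i\to\tau_i\wedge\neg\rho)\wedge\Diamond(s_i\wedge\neg\mu\wedge\neg\nu_i),$$

$$e\to\Diamond(e\wedge\gamma_i\wedge\neg r\wedge\neg\nu_{1-i}).$$

Put $\varphi=\theta\wedge(\Box(\mu\vee\rho)\to s_0\vee s_1\vee e)$. This has the form $(*)$, with $\ell=\top$ and markers $\mu,r,\nu_0,\nu_1$.

**Lemma 4.2.**

1. *If $\pi_k\to h_0\vee h_1$ is **L**-valid for some $k$, then $\varphi$ is Horn definable in **L**.*
2. *If $h_0,h_1$ occur in no $C_k$, then $\varphi$ has no Horn equivalent on admissible frames.*

*Proof.* For item 1, suppose that $n$ is spurious. We show that $n\Vdash\Diamond\pi_k$ for all $k$. The case $k=0$ is a conjunct of $\theta$.

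For the inductive step, let $i=k\bmod2$ and apply Lemma 3.3 with

$$\alpha=\Diamond\pi_k,\qquad \eta_\mu=\hat\pi_{k+1},\qquad \eta_{\nu_{1-i}}=e,\qquad \eta_r=\eta_{\nu_i}=s_{1-i}.$$

A world satisfying $\theta\wedge\alpha$ has a successor satisfying $H$ in each of the three cases.

- Under $s_i$, a successor satisfying $\pi_k$ satisfies $a_i$, hence $\tau_i\wedge\neg\rho$, and hence $\hat\pi_{k+1}$.
- Under $s_{1-i}$, take a successor satisfying $s_{1-i}\wedge\neg\mu\wedge\neg\nu_{1-i}$.
- Under $e$, take a successor satisfying $e\wedge\gamma_{1-i}\wedge\neg r\wedge\neg\nu_i$.

No successor of $n$ satisfies $e$ or $s_{1-i}$. Hence some successor satisfies $\mu\wedge\hat\pi_{k+1}$, and so $\pi_{k+1}$. This completes the induction. It follows that $n\Vdash\Diamond(h_0\vee h_1)$, and so $n\Vdash e$, a contradiction.

For item 2, we construct three worlds that satisfy $\varphi$, and a member of their closure that does not.

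Call a world *active* if it carries a letter of $\Sigma_0\cup\Sigma_1$. Call a model *good* if:

- its frame is admissible and its letters lie in $\Gamma\cup\Sigma_0\cup\Sigma_1\cup\{\nu_0,\nu_1\}$;
- its active worlds are closed under successors and admit a label-preserving bounded morphism into the disjoint union of the $C_k$.

For each formula satisfiable in a good model, choose one such model. Let $G$ be the disjoint union of these models. It is good, and we fix its bounded morphism.

Obtain $G_i$ from $G$ as follows. Add $\nu_0,\nu_1$ to each inactive world. If an active world is mapped to $w$ in $C_k$ with $k\equiv i\pmod2$, add $V_{k+1}(w)$ to it. Let $M_i$ be $G_i$ with a new root $x_i$, labelled $\{r,\nu_{1-i},s_i\}$, which sees itself and all of $G_i$.

Let $F$ have three reflexive worlds $x_e,c_0,c_1$, where $x_e$ also sees $c_0$ and $c_1$. Their labels are

$$V(x_e)=\Gamma\cup\{e,r,\nu_0,\nu_1\},\qquad V(c_i)=\Gamma\cup\Sigma_i\cup\{e,\nu_i\}.$$

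By (P1) and (P3), $x_e\Vdash\varphi$. We also have $x_i\Vdash\varphi$, for the following reasons. The model $C_0$ is good, so $\pi_0$ holds somewhere in $G$, and hence in $G_i$. The letters $e,h_0,h_1,s_{1-i}$ do not occur in $M_i$. A world carrying $a_i$ is mapped into some $C_k$ with $k\equiv i$, so it satisfies $\tau_i\wedge\neg\rho$ by (P3). Finally, $x_i$ itself satisfies $s_i\wedge\neg\mu\wedge\neg\nu_i$.

Delete $x_e\times x_i$ and $c_i\times x_i$ from $F\times M_i$. What remains is a generated submodel. Let $N$ be the disjoint union of these two submodels. We need two facts about $N$.

*Every world of $N$ satisfies $\mu\vee\rho$.* The world $c_{1-i}\times x_i$ has label $\{\nu_{1-i}\}$. If $w\in G_i$ is inactive, then $v\times w$ carries $\nu_0$ or $\nu_1$. If $w$ is active, then $v\times w\Vdash\mu$. Indeed, $F$ is serial and carries $\Gamma$ everywhere, so the projection to $G_i$ is a bounded morphism for the letters in $\Gamma$.

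*The model $N$ is good.* Its active worlds are the pairs $c_j\times w$ such that $w$ carries $a_j$ in $G_i$. Suppose that $w$ is mapped to $w'$ in $C_k$. By (P2), the label of $c_j\times w$ is $V_{k'}(w')$, where $k'$ is the member of $\{k,k+1\}$ with parity $j$. Since $c_j$ sees only itself, the active worlds are closed under successors, and sending $c_j\times w$ to $w'$ in $C_{k'}$ is a bounded morphism.

Add to $N$ a root $n$, labelled $\{r\}$, which sees itself and all of $N$. The frame is admissible, and $n\not\Vdash\varphi$ by the first fact. We check Lemma 3.2 for $n$ and $x_e,x_0,x_1$.

Condition (a) is immediate, and (c) follows from Lemma 3.1.

For (b), a positive formula true at $v\times w\in N$ is true at $v$. Since $N$ is good, it is also true somewhere in $G$, and hence in both $G_i$. Conversely, every proper successor of $x_e$, $x_0$ or $x_1$ is a coordinate of a world of $N$, and so is above that world.

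For (d), choose successors $v,w_0,w_1$. Unless these are $x_e,x_0,x_1$, one of $v\times w_0$ and $v\times w_1$ belongs to $N$, and Lemma 3.1 applies.

Thus $n\in\mathrm{Cl}(\{x_e,x_0,x_1\})$. ∎

Simulating counter machines on transitive frames is a classical technique [CZ97]. Our configurations must be described by positive formulas, so we record a lower and an upper bound for each counter.

**Theorem 4.3.** *Horn definability is Σ⁰₁-complete in **K4** and in **S4**, already for formulas of modal depth four.*

*Proof.* We use two-counter machines in the following form. A state $q$ specifies a counter $t(q)\in\{1,2\}$, states $q^0,q^+$, and increments $\delta_1(q),\delta_2(q)\in\{-1,0,1\}$. The machine moves to $q^0$ if counter $t(q)$ is zero, and to $q^+$ otherwise. It then adds the increments.

The run starts with both counters at zero. By testing before each decrement, we ensure that counters never become negative. The halting state loops. Whether it is reached is Σ⁰₁-complete [Min67].

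Let $\Gamma=\{\mathit{ev},\mathit{od},\mathit{st}\}$. Each $\Sigma_i$ contains its own copy of $a$, of every state, and of letters $l_t,u_t$ for $t=1,2$. Let $a_i$ and $h_i$ be its copies of $a$ and of the halting state. Define

$$E\psi=\Diamond(\mathit{od}\wedge\Diamond(\mathit{ev}\wedge\psi)),$$

$$A\psi=\Box(\mathit{ev}\vee\Box(\mathit{od}\vee\psi)),\qquad \hat A\psi=\Box(\mathit{od}\to\Box(\mathit{ev}\to\psi)).$$

If the $k$-th configuration is $(q,n_1,n_2)$, put

$$\pi_k=a\wedge\mathit{st}\wedge q\wedge\bigwedge_{t}\big(E^{n_t}l_t\wedge A^{n_t}u_t\big),$$

using the copies in $\Sigma_{k\bmod2}$. Obtain $\hat\pi_k$ by replacing $A$ with $\hat A$. Put

$$\mu=\Box^{\le1}(\mathit{ev}\vee\mathit{od}),\qquad \gamma_i=\Box^{\le1}\Big(\Diamond\top\wedge\bigwedge(\Gamma\cup\Sigma_i)\Big).$$

Below, unprimed copies belong to $\Sigma_i$ and primed copies to $\Sigma_{1-i}$. The formula $\tau_i$ is $\Box^{\le1}$ applied to the conjunction, over all $q$ and $t$, of

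$$\neg(\mathit{ev}\wedge\mathit{od}),\qquad a\to a',\qquad q\to\Box q,\qquad El_t\to l_t,$$

$$\mathit{st}\wedge q\wedge u_{t(q)}\to(q^0)',\qquad \mathit{st}\wedge q\wedge El_{t(q)}\to(q^+)',$$

and the appropriate row of this table:

| $\delta_t(q)$ | lower bound | upper bound |
|---|---|---|
| $0$ | $q\wedge l_t\to l_t'$ | $q\wedge u_t\to u_t'$ |
| $+1$ | $q\wedge l_t\to El_t'$ | $q\wedge u_t\to\hat Au_t'$ |
| $-1$ | $q\wedge El_t\to l_t'$ | $q\wedge Au_t\to u_t'$ |

We verify (P1). In a transitive model, $\Box^{\le1}\psi$ makes $\psi$ true throughout the generated submodel. If $\mathit{ev}\vee\mathit{od}$ holds throughout, then $\hat A\psi$ implies $A\psi$. This gives $\mu\wedge\hat\pi_k\to\pi_k$.

Under $\tau_i\wedge\pi_k$, the letter $q$ and all the rules hold throughout. For $t=t(q)$, if $n_t=0$, then $u_t$ holds at the root. If $n_t>0$, then $El_t$ holds there, by the rule $El_t\to l_t$. So the correct next state is derived. Applying the table inside the nested operators adjusts their exponents by $\delta_t(q)$. Finally, $A\psi$ implies $\hat A\psi$, because $\mathit{ev}$ and $\mathit{od}$ exclude each other. This gives $\hat\pi_{k+1}$. The other parts of (P1) are immediate.

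For the models, use the frame $(\mathbb N,\le)$. Put $\mathit{ev}$ at even positions, $\mathit{od}$ at odd positions, and $\mathit{st}$ at $0$. Under $V_k$, the letter $a$ and the current state hold everywhere. At position $j$, with $\beta=\lfloor j/2\rfloor$, the letter $l_t$ holds iff $\beta\le n_t$, and $u_t$ holds iff $\beta\ge n_t$.

Then $El_t$ holds at $j$ iff $\beta+1\le n_t$. Both $Au_t$ and $\hat Au_t$ hold at $j$ iff $\beta+1\ge n_t$. These equivalences verify every rule under $V_k\cup V_{k+1}$, and (P2) and (P3) follow.

By Lemma 4.2, if the machine halts, then $\varphi$ is Horn definable in **K4**, and hence in **S4**. Otherwise it is not Horn definable in **S4**, and hence not in **K4**. Its modal depth is four. ∎

For **K**, we use nested yardsticks in the spirit of [Sto74]. Each node of a tree uses its children as timers.

**Theorem 4.4.** *Horn definability in **K** is Tower-complete. The same holds for definability by simple Horn formulas.*

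*Proof.* For the upper bound, let $\varphi$ have depth $d$ and be equivalent to a Horn formula $\eta$. Replace the letters of $\eta$ that do not occur in $\varphi$ by $\bot$. Then replace each subformula $\Box\psi$ or $\Diamond\psi$ lying under exactly $d$ modalities by $\top$ or $\bot$, respectively. The result is a Horn formula of depth at most $d$. It agrees with $\varphi$ on trees of height at most $d$, and therefore everywhere. (For simple formulas, this depth bound is in [JPWZ19].)

We can list the positive and the Horn formulas of depth at most $d$ over these letters, up to equivalence. At each depth, close under the rules of the grammar and discard duplicates. Each depth adds a constant number of exponentials. Comparing $\varphi$ with the list places the problem in Tower. The same argument applies to simple formulas.

For the lower bound, define a *delay machine* to be a finite set $Q$ of states, with an initial state $\mathit{ini}$ and a map

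$$\delta:Q\times(Q\cup\{*\})\to Q\setminus\{\mathit{ini}\}.$$

Its run with delay $P\ge2$ is given by $q_0=\mathit{ini}$ and $q_{t+1}=\delta(q_t,q_{t-P})$, where $q_{t-P}=*$ for $t<P$.

Such a machine is a finite control that sweeps a circular tape of $P+1$ cells. One cell is marked by the initial state, and the others are initialized while the input is $*$. It can therefore simulate a deterministic Turing machine on $P$ cells. To obtain one cell of look-ahead, it shifts the tape contents by one cell in each round.

Call a run a *timer of length* $P'$ if a state $\mathit{ring}$ occurs exactly at time $P'-1$, and a state $\mathit{off}$ occurs exactly from time $P'$ on. By counting in binary, one fixed delay machine produces, for every delay $P$, a timer of length at least $2^P$.

Given a Turing machine and $d\ge1$, take machines of *levels* $0,\dots,d$ with disjoint state sets.

- Level $0$ ignores its second argument and runs $\mathit{ini},\mathit{ring},\mathit{off},\mathit{off},\dots$ This is a timer of length $P_0=2$.
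- For $0<j<d$, level $j$ runs with delay $P_{j-1}$ and is a timer of length $P_j\ge2^{P_{j-1}}$.
- Level $d$ runs with delay $P_{d-1}$ and simulates the Turing machine on the empty input. It enters a state $h$ iff that machine accepts within $P_{d-1}$ cells.

Since $P_{d-1}$ is at least a tower of $d$ twos, deciding whether $h$ is entered is Tower-hard. Write $q_{j,t}$ for the state of level $j$ at time $t$.

Let $\Gamma=\{b\}$ and $\mu=b$. Each $\Sigma_i$ contains a copy of $a$ and, for every state $q$, copies of $q$ and of a *tag* $\bar q$. Again $a_i,h_i$ are the copies of $a,h$. Define $\psi_{0,t}=q_{0,t}$ and, for $j>0$,

$$\psi_{j,t}=q_{j,t}\wedge\bigwedge_{v<t}\Diamond\big(\bar q_{j,v}\wedge\psi_{j-1,\,t-v-1}\big).$$

Let $\pi_k=\hat\pi_k=a\wedge\psi_{d,k}$, written in $\Sigma_{k\bmod2}$, and let $\gamma_i=\Box^{\le d}(\Diamond\top\wedge b\wedge\bigwedge\Sigma_i)$.

With primes as before, $\tau_i$ is $\Box^{\le d}$ applied to the conjunction of the following rules. We take $a\to a'$, all rules $\bar q\to\bar q'$, and $q\to\delta(q,*)'$ whenever $q$ is initial or has level $0$. For all states $q,p$ of a level $j>0$, we also take

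$$q\to\Diamond(\bar q'\wedge\mathit{ini}_{j-1}'),\qquad q\wedge\Diamond(\bar p\wedge\mathit{ring}_{j-1})\to\delta(q,p)',$$

$$q\wedge\Diamond(\overline{\mathit{ini}}_j\wedge z)\to\delta(q,*)',$$

where $z$ ranges over the states of level $j-1$ other than $\mathit{ring}$ and $\mathit{off}$.

In $\psi_{j,t}$, child $v$ rings iff $v=t-P_{j-1}$. Only child $0$ has the initial tag, and it exists with a state other than $\mathit{ring}$ or $\mathit{off}$ iff $0<t<P_{j-1}$. Thus the state rules derive $q_{j,t+1}'$. The first displayed rule supplies child $t$. Induction on $j$ now gives $\tau_i\wedge\pi_k\to\pi_{k+1}$. The rest of (P1) is immediate.

The frame consists of all sequences of natural numbers of length at most $d$. Each sequence sees its one-element extensions, and sequences of length $d$ see themselves. A sequence $\sigma$ has level $d-|\sigma|$. At time $k$, the empty sequence has *age* $k$, and $\sigma v$ has the age of $\sigma$ minus $(v+1)$.

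Under $V_k$, the letters $a,b$ hold everywhere. A node of level $j$ and age $t\ge0$ also carries $q_{j,t}$ and, if its last entry is $v$, the tag $\bar q_{j+1,v}$. By the observations on children above, every rule whose antecedent holds has its conclusion true under $V_{k+1}$. So (P2) and (P3) hold.

By Lemma 4.2, $\varphi$ is Horn definable iff $h$ is entered. All markers and antecedents used here are box-free. Hence, when $h$ is entered, Lemma 3.3 yields a simple Horn equivalent. ∎

## 5. Complexity in T

In **T**, no formula can impose rules at unbounded depth, so we need a different reduction. We first recast Post's correspondence problem in terms of walks (Lemma 5.1). We then define a formula and prove the two directions (Lemmas 5.2 and 5.3).

A *stretching* of a sequence repeats each entry one or more times. An *instance* consists of:

- two finite directed graphs without loops, on disjoint vertex sets $Q_1,Q_2$;
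- vertices $\mathit{in}_i,\mathit{fin}_i\in Q_i$, where $\mathit{fin}_i$ has no outgoing edge;
- two subsets $X_0,X_1$ of $D=Q_1\times Q_2$.

Let $w_i$ be a walk from $\mathit{in}_i$ to $\mathit{fin}_i$. A *$t$-alignment* of $w_1,w_2$ is a sequence over $X_t$ whose two projections are stretchings of $w_1$ and $w_2$. It ends in $\#=(\mathit{fin}_1,\mathit{fin}_2)$. The instance is *solvable* if some pair of such walks has both a $0$-alignment and a $1$-alignment.

The following is a form of the intersection problem for two-tape automata [RS59].

**Lemma 5.1.** *Solvability is Σ⁰₁-hard.*

*Proof.* Take an instance of Post's correspondence problem with nonempty words. One nondeterministic two-tape automaton accepts the nonempty concatenations of its pairs. Another accepts the pairs $(u,u)$ with $u$ nonempty. We may assume that each transition reads one symbol from one tape, and that each automaton has one initial state and one final state, the latter without outgoing transitions.

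Turn each automaton into a graph whose vertices are its states and transitions, with edges from a state to its outgoing transitions and from a transition to its target. Let $\lambda_t(v)$ be the symbol that $v$ reads on tape $t$, or a new symbol $\bullet$ if it reads none. Put $X_t=\{(p,q):\lambda_t(p)=\lambda_t(q)\}$.

If a walk reads $a_1\dots a_m$ on tape $t$, then collapsing repetitions in its $\lambda_t$-image gives $\bullet a_1\bullet\dots\bullet a_m\bullet$. Hence two walks have a $t$-alignment iff they read the same word on tape $t$. ∎

Fix an instance. The elements of $D$ serve as *data letters*, and $\mathit{dat}$ is their disjunction. For subsets of $D$, define the *path formula*

$$\langle\Delta_1\dots\Delta_m\rangle=\bigwedge\Delta_1\wedge\Diamond\Big(\bigwedge\Delta_2\wedge\dots\wedge\Diamond\bigwedge\Delta_m\Big).$$

In **T**, a path formula implies every formula obtained from it by stretching the sequence and shrinking the sets. In particular, $\langle\Delta\rangle$ implies every path formula over subsets of $\Delta$.

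For a vertex $q$, let $D_q$ be the set of pairs having $q$ as a coordinate. For a walk $w=q_1\dots q_m$, write $\langle w\rangle$ for $\langle D_{q_1}\dots D_{q_m}\rangle$. For a sequence $\xi$ over $D$, the formula $\langle\xi\rangle$ uses singletons.

The *sorts* are the vertices of the two graphs, used as letters, and three further letters $c,d_0,d_1$. We define a finite set of *operations*, each with its own *team* of indices called *workers*.

- A *unary* operation is a tuple $(a,b,\Delta,\Delta')$ and has one worker. There is a *push* $(a,b,D_b,D_b)$ for each edge $b\to a$, and a *relay* $(d_t,c,\emptyset,D)$ for $t=0,1$.
- The *comparison* has workers $1,2,3$.
- The *pop* has worker $4$.

Let $J$ consist of the workers and one further index $F$. Take letters $\ell,o,p$, letters $s_j$ for $j\in J$, and letters $\nu_j$ for the workers. The markers are the sorts, the $\nu_j$, and

$$\mu=p\wedge\Box(o\vee\mathit{dat}).$$

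For a list $S$ of letters among the sorts, the $\nu_j$ and $p$, let $[S]$ be the Horn formula saying that $\ell$ holds and that, among those letters, exactly the members of $S$ hold.

For the worker $j$ of a unary operation $\omega=(a,b,\Delta,\Delta')$, put

$$\kappa_j=\Box\Big(a\to s_j\wedge[a,b]\wedge\bigwedge\Delta\Big),\qquad \zeta_\omega=[b,\nu_j]\wedge\Diamond\langle\Delta'\,D\rangle.$$

For the comparison, put

$$\kappa_i=\Box(\mathit{in}_i\to s_i\wedge[\mathit{in}_i,d_0,d_1])\quad(i=1,2),$$

$$\kappa_3=\Diamond([d_1]\wedge\Diamond\langle X_1\rangle),\qquad \zeta_{\rm cmp}=[d_0,\nu_1,\nu_2,\nu_3]\wedge\Diamond\langle X_0\rangle.$$

Finally, put

$$\kappa_4=\Box\big(c\to s_4\wedge[c,p]\wedge\Box(\neg s_F\wedge\neg(o\wedge\mathit{dat}))\big),$$

$$\kappa_F=[p,\nu_4]\wedge\neg\mathit{dat}\wedge\Box(\mathit{dat}\to[d_0])\wedge\bigwedge_{\omega\ne\rm pop}\Diamond(s_F\wedge\zeta_\omega).$$

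For a worker $j\ne3$, the sort in the antecedent of $\kappa_j$ is its *input*. Let $\theta$ be the conjunction of:

- $\Diamond(\mathit{fin}_i\wedge\Diamond\langle D_{\mathit{fin}_i}\rangle)$, for $i=1,2$;
- $\Diamond(c\wedge\Diamond\#)\to s_F$;
- $\Diamond s_j\to s_j$ and $s_j\to\kappa_j$, for $j\in J$;
- $s_j\to\Diamond(s_j\wedge[\nu_j])$, for each worker $j$.

Let $\varphi$ be given by $(*)$. Its modal depth is three.

**Lemma 5.2.** *If the instance is solvable, then $\varphi$ is Horn definable in **T**.*

*Proof.* Suppose that $n$ is spurious. Say that $n$ *stores* a path formula $\pi$ *in sort* $a$ if $n\Vdash\Diamond(a\wedge\Diamond\pi)$.

We apply Lemma 3.3(3) to one operation at a time. The formula $\alpha$ states what is assumed to be stored. We always choose:

- $\eta_{\nu_j}=s_F$ for workers $j$ in the team;
- $\eta_{\nu_j}=s_j$ for the other workers;
- $\eta_a=s_j$ when $a$ is the input of a team member $j$.

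Every other $\eta_m$ is $\bot$ unless specified below. For a worker outside the team, a successor satisfying $s_j\wedge[\nu_j]$ satisfies $H$. So only the team and $F$ need checking. By Lemma 3.3(2), the marker obtained must be one whose $\eta_m$ is specified below.

*Unary operations.* Suppose that $n$ stores $\pi$ in sort $a$. Let $\pi'=\bigwedge D_b\wedge\Diamond\pi$ for a push, and $\pi'=\pi$ for a relay. Put $\eta_b=\Diamond\pi'$.

Under $\kappa_j$, a successor satisfying $a\wedge\Diamond\pi$ satisfies $s_j\wedge[a,b]\wedge\Diamond\pi'$. For a push, this holds because that successor satisfies $\pi'$ and is reflexive. Under $\kappa_F$, a successor satisfying $s_F\wedge\zeta_\omega$ also satisfies $\Diamond\pi'$. Both satisfy $H$. Hence $n$ stores $\pi'$ in sort $b$.

*Comparison.* Let $w_1,w_2$ have a $0$-alignment $\xi_0$ and a $1$-alignment $\xi_1$. Starting from the first conjuncts of $\theta$ and pushing repeatedly, we find that $n$ stores $\langle w_i\rangle$ in sort $\mathit{in}_i$.

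Put $\eta_{d_t}=\Diamond\langle\xi_t\rangle$. Each $\langle w_i\rangle$ implies both $\langle\xi_t\rangle$, so workers $1$ and $2$ provide successors satisfying $H$. Since $\langle X_t\rangle$ implies $\langle\xi_t\rangle$, so do $\kappa_3$ and $\kappa_F$. Hence $n$ stores $\langle\xi_t\rangle$ in sort $d_t$ for some $t$. By a relay, it stores this formula in sort $c$.

*Pop.* Suppose that $n$ stores $\pi=\langle\xi\rangle$ in sort $c$, where $\xi$ has length at least two. Put $\eta_{d_0}=\pi$ and

$$\eta_\mu=\Diamond\big((\mathit{dat}\to\pi)\wedge(o\to s_F)\big)\wedge(\Diamond s_F\to s_F)\wedge(\Diamond\pi\to s_4).$$

Under $\kappa_4$, take a successor satisfying $c\wedge\Diamond\pi$. It satisfies $s_4\wedge[c,p]\wedge\neg\Diamond s_F$. Its $\pi$-successor carries a data letter, and so lacks $o$. Thus it satisfies $\eta_\mu$ and $H$.

Under $s_F\wedge\kappa_F$, there are two cases. If some successor satisfies $\pi$, then that successor satisfies $[d_0]$, and hence $H$. Otherwise the world itself satisfies $H$. Indeed, it satisfies $[p,\nu_4]\wedge s_F\wedge\neg\Diamond\pi$, and it is its own witness for the first conjunct of $\eta_\mu$.

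No successor $v$ of $n$ satisfies $\mu\wedge\eta_\mu$. Such a $v$ would lack $s_F$, so its successors would too. The witness for the first conjunct of $\eta_\mu$ would then lack $o$. By $\mu$, it would satisfy $\mathit{dat}$, and hence $\pi$. This gives $v\Vdash s_4$, which is impossible.

Therefore $n\Vdash\Diamond(d_0\wedge\pi)$. In particular, $n$ stores in sort $d_0$ the path formula of $\xi$ with its first letter removed. A relay returns it to sort $c$.

Repeated pops give $n\Vdash\Diamond(c\wedge\Diamond\#)$. Hence $n\Vdash s_F$, a contradiction. ∎

**Lemma 5.3.** *If the instance is not solvable, then $\varphi$ is not Horn definable in **T**.*

*Proof.* All models in this proof are reflexive, are generated by their roots, and use only the letters of $\varphi$. We construct worlds $x_j\Vdash\varphi$, for $j\in J$, and a member of their closure that falsifies $\varphi$.

*Good models.* A *data path* of $u$ is a path $u_1\dots u_m$ that starts at a successor of $u$ and has a data letter at every world. We call $u$ *safe* if no data path reaches $\#$. We call $u$ *bounded* by a walk $w$ if, for every data path $u_1\dots u_m$, some stretching $q_1\dots q_m$ of a prefix of $w$ satisfies $V(u_k)\cap D\subseteq D_{q_k}$ for all $k$.

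A model is *good* if its root carries $o$ and no $s_j$, satisfies some marker if it carries $\ell$, and meets one of the following two conditions.

1. The root carries no sort and no data letter.
2. The root satisfies $[a]$ for a sort $a$, and:
   - the only cycles are loops;
   - every label other than the root's is contained in $D$ or in $\{o\}$;
   - the root carries data letters only if $a=d_0$;
   - if $a\in Q_i$, the model is bounded by a walk from $a$ to $\mathit{fin}_i$;
   - if $a\in\{c,d_0,d_1\}$, the model is safe.

Choose a set $U$ of good models such that every formula true at the root of a good model is true at the root of a member of $U$. Include the two-world chain $u_0$ with labels $\{o\}$ and $\emptyset$. Every world carrying $o$ in a reflexive model is above $u_0$.

*The worlds $x_j$.* For a worker $j$, the root $x_j$ has label $\{o,s_j\}$. Its proper successors are a one-world model $z_j$ labelled $\{o,\ell,\nu_j,s_j\}$ and disjoint copies of the members of $U$, subject to these changes:

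- If $j\ne3$, then in each copy whose sort is the input of $j$, add to the root the letters that $\kappa_j$ demands there. For $j=4$, also add $o$ to every world of that copy without data letters. Call these modified copies *active*.
- If $j=3$, add one *active* successor $g$, the chain with labels $\{o,\ell,d_1\}$ and $X_1$.

The root $x_F$ has label $\{o,\ell,p,\nu_4,s_F\}$. Its proper successors are the members of $U$ and a chain $f_\omega$ for each operation other than the pop. For a unary operation with worker $j$, the labels of this chain are $\{o,\ell,b,\nu_j,s_F\}$, $\Delta'$ and $D$. For the comparison, they are $\{o,\ell,d_0,\nu_1,\nu_2,\nu_3,s_F\}$ and $X_0$. In a chain, each world sees only itself and the next world. We put $f_{\rm pop}=x_F$.

Every $x_j$ satisfies $\varphi$. The first conjuncts of $\theta$ hold because the chain with labels $\{o,\ell,\mathit{fin}_i\}$ and $D_{\mathit{fin}_i}$ is good. For a worker $j$, every successor carrying $c$ is safe, so $\Diamond(c\wedge\Diamond\#)$ fails. The remaining conjuncts hold by construction.

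*Claim. For every choice of successors $y_j$ of $x_j$, some good model lies in $\mathrm{Cl}(\{y_j:j\in J\})$.*

If some $y_j$ is an unmodified member of $U$, take it. Otherwise $y_F=f_\omega$ for some operation $\omega$. If a member $j$ of its team has $y_j\in\{z_j,x_j\}$, take $f_\omega\times y_j$. Its root has label $\{o,\ell,\nu_j\}$ or $\{o\}$, so it is good.

In the remaining cases, $y_j$ is active for every member of the team. For pushes, relays and the comparison we take a product and use Lemma 3.1. Each such product inherits the conditions on cycles and on non-root labels from its factors.

*Push.* Here $y_j$ comes from a model $u$ bounded by a walk $w$ that starts at $a$. Take $y_j\times f_\omega$, whose root has label $\{o,\ell,b\}$.

A data path of this product starts with letters of $D_b$. Proper successors of $y_j$ have data letters only in $D_a$, which is disjoint from $D_b$. So the projection of the path to $y_j$ stays at the root for at least one step. If it leaves the root, it follows a data path of $u$. Hence the product is bounded by $bw$, and it is good.

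*Relay.* Take $y_j\times f_\omega$, whose root has label $\{o,\ell,c\}$. It is safe because $y_j$ is safe.

*Comparison.* The models $y_1,y_2$ are bounded by walks $w_i$ from $\mathit{in}_i$ to $\mathit{fin}_i$. For some $t$, these walks have no $t$-alignment. Take $y_1\times y_2\times f_\omega$ if $t=0$, and $y_1\times y_2\times g$ if $t=1$. The root has label $\{o,\ell,d_t\}$.

All data letters of the product lie in $X_t$. Moreover, $D_q\cap D_{q'}=\{(q,q')\}$ for $q\in Q_1$ and $q'\in Q_2$, and each $\mathit{fin}_i$ occurs only at the end of $w_i$. Thus a data path ending in $\#$ would spell a $t$-alignment. So the product is safe.

*Pop.* Write $y=y_4$. Let $v$ be a new reflexive world with label

$$V(y)\cap V(x_F)=\{o,\ell,p\}.$$

Its proper successors are the proper successors of $y$ and the products $y\times w$, for all successors $w$ of $x_F$. Every successor of $v$ carries $o$ or a data letter. Hence $v\Vdash\mu$, and $v$ is good.

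We apply Lemma 3.2 to $v$ and $y,x_F$. Condition (a) holds by definition, and (c) follows from Lemma 3.1. For (d), answer a choice $(y',w)$ with $y'$ if $y'\ne y$, and with $y\times w$ otherwise.

By Lemma 3.1, the only part of (b) left to check is that a positive formula true at a proper successor $y'$ of $y$ holds at some successor of $x_F$. By the choice of $U$, it suffices to find a good model above $y'$. If $y'$ has no data letter, then its label is $\{o\}$, and it is itself good. Otherwise add $o,\ell,d_0$ to its label. The result is good: each of its data paths, prefixed by $y'$, is a data path of the safe model $y$.

Thus $v\in\mathrm{Cl}(\{y,x_F\})$, and the claim is proved.

*The counterexample.* Let $n$ be a new reflexive world labelled $\{o\}$. Its proper successors are the members of $U$ and one good model supplied by the claim for each choice $(y_j)$. Every $\ell$-successor of $n$ satisfies a marker, and no $s_j$ holds at $n$. So $n\not\Vdash\varphi$.

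Conditions (a), (c) and (d) of Lemma 3.2 hold for $n$ and the $x_j$ by construction. For (b), every proper successor of $n$ is good. A positive formula true there is therefore true at a member of $U$, and so at a successor of every $x_j$. Conversely, every successor of $x_j$ carries $o$, and so is above $u_0$.

Hence $n\in\mathrm{Cl}(\{x_j:j\in J\})$. ∎

Lemmas 5.1–5.3 and the enumerability noted in Section 2 give the result.

**Theorem 5.4.** *Horn definability in **T** is Σ⁰₁-complete, already for formulas of modal depth three.*

**Corollary 5.5.** *In **K**, no elementary function of the length of a Horn definable formula bounds the length of its shortest Horn equivalent. In **T**, **K4** and **S4**, no computable function of that length bounds the least modal depth of a Horn equivalent.*

*Proof.* An elementary length bound would give an elementary decision procedure by exhaustive search, contradicting Theorem 4.4. A computable depth bound would give a finite list of candidates, as in the proof of that theorem. Testing each for equivalence would contradict Theorem 4.3 or Theorem 5.4. ∎

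## 6. Conclusions

We have determined the complexity of Horn definability in the four logics studied in [BMS18]. Although their satisfiability problems have the same complexity, Horn definability is decidable only in **K**, where it is Tower-complete. In **T**, **K4** and **S4**, closure properties can refute Horn definability in individual cases, but no decidable property characterizes it. In particular, adding reflexivity to **K** destroys every computable bound on the depth of Horn equivalents.

Our results concern logical equivalence to nested Horn formulas. They do not settle the recognition problem for the model-extending translations of [BMS18], which allow fresh letters, or for equivalence to a conjunction of unnested clauses. The reductions for **T**, **K4** and **S4** use boxes in antecedents, so definability by simple Horn formulas in those logics is also left open.

## References

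[BMS18] D. Bresolin, E. Muñoz-Velasco, G. Sciavicco. On sub-propositional fragments of modal logic. *Logical Methods in Computer Science* 14(2:16), 2018.

[CL94] C.-C. Chen, I-P. Lin. The computational complexity of the satisfiability of modal Horn clauses for modal propositional logics. *Theoretical Computer Science* 129, 1994.

[CZ97] A. Chagrov, M. Zakharyaschev. *Modal Logic*. Oxford University Press, 1997.

[FP87] L. Fariñas del Cerro, M. Penttonen. A note on the complexity of the satisfiability of modal Horn clauses. *Journal of Logic Programming* 4, 1987.

[Hor51] A. Horn. On sentences which are true of direct unions of algebras. *Journal of Symbolic Logic* 16, 1951.

[JPWZ19] J. C. Jung, F. Papacchini, F. Wolter, M. Zakharyaschev. Model comparison games for Horn description logics. *LICS*, 2019. arXiv:1904.06919.

[Lad77] R. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing* 6, 1977.

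[LPW11] C. Lutz, R. Piro, F. Wolter. Description logic TBoxes: model-theoretic characterizations and rewritability. *IJCAI*, 2011. arXiv:1104.2844.

[Min67] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[Ngu00] L. A. Nguyen. Constructing the least models for positive modal logic programs. *Fundamenta Informaticae* 42, 2000.

[Ngu05] L. A. Nguyen. On the complexity of fragments of modal logics. *Advances in Modal Logic* 5, 2005.

[RS59] M. Rabin, D. Scott. Finite automata and their decision problems. *IBM Journal of Research and Development* 3, 1959.

[Sch16] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8, 2016.

[Sto74] L. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

[Stu00] H. Sturm. Modal Horn classes. *Studia Logica* 64, 2000.
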